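# Observation-error variance and adaptive confidence bands in regression with supersmooth errors in variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** In ordinary nonparametric regression, a confidence band with guaranteed coverage cannot adapt its width to the smoothness of the regression mean. We show that adaptation is possible when the explanatory variable is measured with a supersmooth error of known distribution. We assume that the observation errors are normal, and that their unknown variance function lies in a given class of functions with $\gamma$ bounded derivatives. One band then covers, in finite samples, every bounded mean satisfying a weak mass condition indexed by a number $a\ge1$. The condition holds if the mean is Hölder continuous with exponent $1/a$ and the design density is bounded below. If the mean happens to have $s$ derivatives, where $1/a<s<\gamma/2$, then for normal measurement errors the width is $O\{(\log\log n/\sqrt{\log n})^s\}$. We prove that this order, including the iterated logarithm, is optimal, and that for large $a$ the limit $\gamma/2$ cannot be passed in general. Under a smooth parametric variance model there is no upper limit on $s$. For homoscedastic errors of unknown distribution, with bounded fourth moment, we find the optimal size of $L_2$ confidence regions in terms of how accurately the variance is known.

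**Keywords:** Adaptation, bias, deconvolution, heteroscedasticity, honest confidence band, minimax lower bound, variance function.

**Short title.** Adaptive confidence bands.

## 1 Introduction

To assess the accuracy of a nonparametric regression estimator we must account for both its variance and its bias. When the explanatory variable is observed exactly, the data say little about the size of the bias. Call a band *honest* over a class of models if it has the nominal coverage under each of them. A band that is honest over one Hölder class cannot shrink at the rate appropriate to a smoother class, even if the errors are normal with known variance (Low, 1997; Genovese and Wasserman, 2008).

Here we study the same question for independent pairs $(W_1,Y_1),\dots,(W_n,Y_n)$ from the errors-in-variables model

$$W=X+U,\qquad Y=g(X)+\tau(X)^{1/2}\,\varepsilon. \tag{1.1}$$

The variables $X$, $U$ and $\varepsilon$ are independent, $\varepsilon$ has zero mean and unit variance, and $U$ has a known distribution. Delaigle and Hall (2011) estimated $\tau$ in this model because it is needed to calculate the variance of estimators of $g$. However, if $U$ is supersmooth of order $\beta$ (for normal errors, $\beta=2$), then it is the bias that dominates. A mean with $s$ derivatives can be estimated only at rate $(\log n)^{-s/\beta}$ (Fan and Truong, 1993), while the stochastic error can be kept polynomially small.

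We show that, in this setting, information about the observation errors also determines the size of the bias. Suppose $\varepsilon$ is normal and $\tau$ belongs to a given class of functions with $\gamma$ bounded derivatives. We construct a band that is honest over all bounded means satisfying a mass condition with index $a$. For every $s\in(1/a,\gamma/2)$, its width at means with $s$ derivatives is at most a constant multiple of

$$\big\{\log\log n\,/\,(\log n)^{1/\beta}\big\}^{s}, \tag{1.2}$$

and no honest band does better. For large $a$ we also show that smoothness of $g$ beyond $\gamma/2$ cannot in general be exploited. Thus, two derivatives assumed of the variance allow one derivative of the mean to be certified by the data. If both the variance and the distribution of $\varepsilon$ are unknown, adaptation is impossible.

Bands for errors-in-variables regression have been given by Delaigle *et al.* (2015), who used pointwise bootstrap methods, and by Kato and Sasaki (2019), who obtained simultaneous coverage by undersmoothing when $U$ is ordinary smooth. Guha Niyogi and Dey (2026) treat normal $U$, using bootstrap approximations in which the bias must be negligible. In other problems, data-driven allowances for bias have been based on self-similarity or related assumptions; see Giné and Nickl (2010) and Schennach (2020). We use neither undersmoothing nor assumptions of that type.

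Several of our tools have earlier sources. Subtracting a known variance from a residual sum of squares is a familiar route to $L_2$ confidence regions (Li, 1989; Baraud, 2004). Carpentier *et al.* (2018) found that, in matrix completion, adaptation can depend on whether the variance is known. Hermite polynomials were used to remove normal noise from moments by Lindsay (1989) and Wu and Yang (2020), and high moments were used to locate the end of a support by Meister (2006). Ignatiadis and Wager (2022) project a confidence set for the observed distribution, as we do. That a rough mean can imitate extra variance underlies the lower bounds of Wang *et al.* (2008) and Shen *et al.* (2020).

Section 2 introduces the confidence regions, and section 3 gives upper and lower bounds for their size. Proofs are in the appendix.

## 2 Confidence regions for $g$ and $\tau$

### 2.1 Main procedure

Write $\phi_U$ for the characteristic function of $U$. We assume throughout that, for known constants $d_0,d_1,\beta>0$,

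$$|\phi_U(t)|\ge d_0\exp(-d_1|t|^\beta)\quad\text{for all real }t, \tag{2.1}$$

and we put $k=\{\log n/(8d_1)\}^{1/\beta}$. A *model* $m$ consists of the distribution $\mu$ of $X$, measurable functions $g$ and $\tau$, and the distribution of $\varepsilon$. Let $\mathcal M$ be a class of models and $\nu\ge2$ an integer. Both will be specified in section 3. For $0\le j\le\nu$ define

$$\Phi^m_j(t)=E_m\big(Y^je^{itX}\big),\qquad \widehat\Phi_j(t)=\frac1{n\,\phi_U(t)}\sum_{l=1}^nY_l^j\,e^{itW_l}.$$

Then $\widehat\Phi_j$ is unbiased for $\Phi_j^m$. The local constant variance estimator of Delaigle and Hall (2011) is built from the cases $j=0,1,2$. Put

$$D(\Phi,\Psi)=\sum_{j=0}^\nu\int_{-k}^k|\Phi_j(t)-\Psi_j(t)|\,dt,\qquad B_n=\sup_{m\in\mathcal M}\max_{j\le\nu}\,(E_mY^{2j})^{1/2}.$$

Since $|\phi_U|\ge d_0n^{-1/8}$ on $[-k,k]$, for each $m\in\mathcal M$ we have

$$E_mD(\widehat\Phi,\Phi^m)\le\delta_n\equiv2k(\nu+1)B_n\,d_0^{-1}n^{-3/8}. \tag{2.2}$$

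Given $0<\xi<1/2$, define

$$\widehat{\mathcal M}=\big\{\tilde m\in\mathcal M:\ D(\widehat\Phi,\Phi^{\tilde m})<\delta_n/\xi\big\}.$$

By Markov's inequality,

$$P_m(m\in\widehat{\mathcal M})\ge1-\xi\quad\text{for all }m\in\mathcal M\text{ and all }n\ge2. \tag{2.3}$$

Our confidence region for $g$ is the set of means $\tilde g$ of models $\tilde m\in\widehat{\mathcal M}$. Our band is the pointwise envelope of that set on $I=[0,1]$, and its width is its largest vertical extent, taken to be zero if the set is empty. The band for $\tau$ is defined in the same way. By (2.3), all of them are simultaneously honest over $\mathcal M$, at level $1-\xi$.

### 2.2 Motivation of the procedure

For any bounded curve $P$,

$$E\{Y-P(X)\}^2=E\{g(X)-P(X)\}^2+E\,\tau(X).$$

If $P$ contains only frequencies below $k/2$, the left-hand side can be estimated with polynomially small error. Hence, if $\tau$ is known, we can measure the size of the high-frequency part of $g$, even though we cannot recover that part.

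A band requires a supremum, which we obtain from residual moments of order $p\asymp\log k$. Taking a $p$th power multiplies frequencies by $p$, and this produces the iterated logarithm in (1.2). High moments also deal with an unknown variance. The $L_p$ norm of a normal variable grows like $p^{1/2}$. The $L_p$ norm of $g(X)-P(X)$ levels off at $p\asymp\log k$, provided that its extreme values are not too rare. Comparing two orders $p$ therefore separates the two contributions.

## 3 Theoretical properties

Let $J=[-1,2]$. For $s>0$, let $\ell$ be the largest integer strictly less than $s$. Write $C^s(R)$ for the set of functions $u$ satisfying

$$\max_{j\le \ell}\sup_J|u^{(j)}|+\sup_{x\ne y\in J}\frac{|u^{(\ell)}(x)-u^{(\ell)}(y)|}{|x-y|^{s-\ell}}\le R.$$

For the lower bounds we assume in addition that, for large $|t|$, the function $\phi_U$ is continuously differentiable and

$$|\phi_U(t)|+|\phi_U'(t)|\le d_2\exp(-d_3|t|^\beta), \tag{3.1}$$

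where $d_2,d_3>0$. Normal and Cauchy errors satisfy (2.1) and (3.1), with $\beta=2$ and $\beta=1$ respectively.

Below, $M_0$ is a sufficiently large numerical constant. The positive constants $c$ and $C$, and the meaning of "large $n$", depend only on the distribution of $U$ and the fixed quantities $s,R,\gamma,a,M,\xi,d_0,\dots,d_3$.

### 3.1 Constant variance and arbitrary observation errors

**Condition A:**

(A1) $|g|\le M$, and $X$ has a density that is at least $1/M$ on $I$;

(A2) $E(\varepsilon^4)\le M$;

(A3) $\tau$ is a constant in the known interval $[1,1+\Delta]$, where $0\le\Delta=\Delta(n)\le1$.

The lower endpoint in (A3) only fixes the scale. No smoothness is imposed on $g$.

**Theorem 3.1.** *Let $\mathcal M$ be defined by Condition A, take $\nu=2$, and let $s,R>0$. For large $n$ the following hold.*

*(i) For each $m\in\mathcal M$ with $g\in C^s(R)$, with probability at least $1-n^{-1/25}$ the region of section 2.1 has $L_2(I)$ diameter at most $C(k^{-s}+\Delta^{1/2})$.*

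*(ii) If (3.1) holds and $M\ge M_0$, there is an $m\in\mathcal M$ with $g\in C^s(R)$ under which any region that is honest over $\mathcal M$ has $L_2(I)$ diameter at least $c(k^{-s}+\Delta^{1/2})$, with probability at least $1-2\xi-n^{-1}$.*

Thus a known variance gives a region that attains the Fan–Truong rate $k^{-s}$ for all $s$ at once.

**Remark 1.** *If $\Delta>0$ is fixed, a minimal smoothness assumption does not restore adaptation. The proof of (ii) shows that a region which is honest only over models with $g\in C^{s_0}(R)$ still has diameter at least $ck^{-s_0}$, with the same probability, under a model with $g\equiv0$.*

### 3.2 Unknown variance function and normal observation errors

Let $\mathcal T$ be a given class of variance functions, parametric or not, and let $a\ge1$ and $M\ge1$.

**Condition B:**

(B1) $\varepsilon$ is standard normal;

(B2) $|g|\le M$, $0\le\tau\le M$ and $\tau\in\mathcal T$;

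(B3) for all $x\in J$ and $0<\rho\le1$,
$$P\{|X-x|\le\rho,\ |g(X)-g(x)|\le\rho\}\ge\rho^a/M.$$

The mass condition (B3) is a version, for the graph of $g$, of the standardness assumption used in support estimation (Cuevas and Fraiman, 1997). If $g\in C^{s_0}(R)$ and the design density is bounded away from zero on $J$, then it holds with $a=\max(1,1/s_0)$ and $M$ large enough. It also allows $g$ to have jumps, and it requires no smoothness of the design. Define

$$w_n=\Big(\frac{\log k}{k}\Big)^{s}+(\log k)^{1/2}\Big(\frac{\log k}{k}\Big)^{\gamma/2}.$$

The next theorem is our main result.

**Theorem 3.2.** *Let $\mathcal M$ be defined by Condition B, and take $\nu=2+\lceil(\log k)^2\rceil$. Let $s,\gamma,R>0$, and assume that $\mathcal T\subseteq C^\gamma(R)$. Then for large $n$ and each $m\in\mathcal M$ with $g\in C^s(R)$, with probability at least $1-n^{-1/25}$ every $\tilde m\in\widehat{\mathcal M}$ satisfies*

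$$\sup_I|\tilde g-g|\le Cw_n,\qquad \sup_I|\tilde\tau-\tau|\le Cw_n^2/\log k. \tag{3.2}$$

*In particular, the honest bands for $g$ and $\tau$ have widths of at most these orders.*

The procedure depends on $\mathcal T$, $a$ and $M$, but not on $s$. If $s<\gamma/2$, then $w_n$ has the order (1.2).

**Example 1** (Parametric variance)**.** Suppose that on $J$ the variance is an unknown constant, a polynomial, or the exponential of a polynomial, with parameters in a compact set. Then the theorem applies with every $\gamma$, and the same band has width at most of order (1.2) for every $s$. If $g$ is infinitely differentiable, the width decreases faster than any power of $1/\log n$. Nevertheless the band remains valid for rough and discontinuous means satisfying Condition B.

### 3.3 Optimality of the band

**Theorem 3.3.** *Assume (3.1), let $\mathcal M$ be defined by Condition B with $M\ge M_0$, and let $n$ be large. Consider any band for $g$ on $I$ that is honest over $\mathcal M$.*

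*(i) Suppose that $\mathcal T$ contains the constant $1$, and that $s>1/a$ and $R>0$. There is an $m\in\mathcal M$, with $g\in C^s(R)$, $\tau\equiv1$ and a fixed smooth, positive design density $f_0$, under which the width is at least $c(\log k/k)^s$ with probability at least $1-2\xi-n^{-1}$.*

*If $s<1$, this remains true when honesty is required only over models with $\tau\equiv1$, $g\in C^{1/a}(R)$ and design density between $f_0/2$ and $2f_0$.*

*(ii) Suppose that $\mathcal T$ contains every member of $C^\gamma(2)$ with values in $[0,1]$, and that $a\ge6/\min(\gamma,1)$. Under the model with $g\equiv0$, $\tau\equiv1$ and design density $f_0$, the width is at least $ck^{-\gamma/2}$ with probability at least $1-2\xi-n^{-1}$.*

By Theorem 3.2 and part (i), the order (1.2) is exactly optimal for $1/a<s<\gamma/2$. In this range, not knowing $\tau$ affects only the constant. The cost of honesty, relative to the rate of estimation, is the factor $(\log\log n)^s$. Under the conditions of (ii), the order $w_n$ is also optimal for $s\ge\gamma/2$, up to a power of $\log\log n$.

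**Remark 2.** *For $s\ge1$ the proof of (i) uses a discontinuous alternative. We do not know whether the iterated logarithm is needed for those $s$ if honesty is required only over a Hölder class.*

## 4 Conclusion

Under supersmooth measurement error, a model for the observation errors allows the bias of a regression estimator to be bounded from the data. For normal observation errors with a smooth variance function this gives honest bands that adapt to the smoothness of the mean, and we have found their optimal width for $1/a<s<\gamma/2$.

The results establish what is attainable. The bands are defined by inverting a test, the constants in our bounds are large, and we have not given an efficient algorithm. We have also not treated ordinary smooth measurement errors.

## A Appendix

### A.1 Summary

Sections A.2 and A.3 prove the upper bounds, and section A.4 proves the lower bounds. The upper bounds share the following preliminaries.

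Under Condition A, $B_n$ is bounded. Under Condition B, $B_n\le(C\nu)^\nu=n^{o(1)}$. Hence $\delta_n=n^{-3/8+o(1)}$ in both cases. By (2.2) and Markov's inequality, $D(\widehat\Phi,\Phi^m)\le\frac12n^{-1/3}$ with probability at least $1-n^{-1/25}$. On that event every $\tilde m\in\widehat{\mathcal M}$ satisfies

$$D(\Phi^m,\Phi^{\tilde m})\le n^{-1/3}. \tag{A.1}$$

It therefore suffices to compare two fixed models $m,\tilde m\in\mathcal M$ that satisfy (A.1), where $g\in C^s(R)$.

Say that a bounded continuous function has *type* $T$ if its Fourier transform, as a distribution, is supported in $[-T,T]$. Types add under multiplication. Let $F(x,y)=\sum_{j\le\nu}c_j(x)y^j$, where each $c_j$ is integrable and has type $k$. Fourier inversion and (A.1) give

$$|E_mF(X,Y)-E_{\tilde m}F(X,Y)|\le n^{-1/3}\max_j\int|c_j|. \tag{A.2}$$

Let $K$ be a kernel whose Fourier transform $\phi_K$ is infinitely differentiable, even, nonnegative, supported in $[-1,1]$, and equal to 1 on $[-\frac12,\frac12]$. Put $K_h=h^{-1}K(\cdot/h)$. All moments of $K$ of positive order vanish. Hence $\sup|u*K_h-u|\le Ch^s$ whenever $u$ has bounded Hölder norm of order $s$ on the real line.

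Fix an infinitely differentiable $\chi$, with $0\le\chi\le1$, that equals 1 on $I$ and is supported in the interior of $J$. Define

$$\chi_h=\chi*K_h,\qquad P=(\chi g)*K_h,\qquad r=\chi_hg-P,\qquad\tilde r=\chi_h\tilde g-P.$$

The functions $\chi_h$ and $P$ have type $1/h$. Their supremum and $L_1$ norms are bounded, and their derivatives are $O(1/h)$. Also, $\sup|\chi_h-\chi|$ is smaller than any power of $h$. Therefore, on the whole line,

$$|r|\le Ch^s,\qquad|\tilde r-\chi\,(\tilde g-g)|\le Ch^s. \tag{A.3}$$

### A.2 Proof of Theorem 3.1(i)

Take $h=2/k$ and $F(x,y)=\{\chi_h(x)y-P(x)\}^2-\tau\chi_h(x)^2$. Then

$$E_mF=\int r^2\,d\mu,\qquad E_{\tilde m}F=\int\tilde r^2\,d\tilde\mu+(\tilde\tau-\tau)\int\chi_h^2\,d\tilde\mu.$$

By (A.2) and (A.3), $\int\tilde r^2d\tilde\mu\le C(h^{2s}+\Delta)$. The density of $\tilde\mu$ is at least $1/M$ on $I$, and so (A.3) gives $\int_I(\tilde g-g)^2\le C(k^{-2s}+\Delta)$. ∎

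### A.3 Proof of Theorem 3.2

Let $p_0$ be the smallest even integer with $2^{p_0}\ge Mk^{a(s+1)}$, and put

$$p=1600\,p_0,\qquad h=2p/k,\qquad\rho=h^{s+1}.$$

Then $p\asymp\log k$, and $p\le\nu$ for large $n$. Since $h\ge1/k$, each set in (B3) with this $\rho$ has probability at least $2^{-p_0}$. This holds for both models.

Let $Z$ be standard normal and independent of all other variables, and write $\|\cdot\|_l$ for the $L_l$ norm of a random variable. For even $l$ we have $\frac12l^{1/2}\le\|Z\|_l\le l^{1/2}$.

For $z\in J$ put $q(x)=K\{(x-z)/h\}/K(0)$. This function has type $1/h$ and derivative $O(1/h)$, and it satisfies $|q|\le q(z)=1$.

*Step 1: Removing a common part of the two variances.*

Define $v=\chi^2(\tilde\tau-\tau)$, $V=\sup|v|$ and $v_\pm=\max(\pm v,0)$. Both $v$ and $\chi^2\tau$ have bounded Hölder norm of order $\gamma$ on the line. We claim that for each $\eta>0$ there is a constant $C_\eta$ such that

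$$|v(x+u)-v(x)|\le\eta V+C_\eta|u|^\gamma\quad\text{for all }x,u. \tag{A.4}$$

To see this, let $\ell$ be the largest integer less than $\gamma$, and let $Q$ be the Taylor polynomial of $v$ at $x$ of degree $\ell$. Within distance $\lambda|u|$ of $x$, where $\lambda\ge1$, we have $|v-Q|\le C|\lambda u|^\gamma$. Markov's inequality for polynomials then gives

$$|Q(x+u)-Q(x)|\le \ell^2\lambda^{-1}(V+C|\lambda u|^\gamma).$$

Taking $\lambda=1+\ell^2/\eta$ proves (A.4).

Let $u_0=\chi^2\min(\tau,\tilde\tau)=\chi^2\tau-v_-$. Inequality (A.4) holds for $v_-$ as well as for $v$. Using it with a small $\eta$, we can choose $C_1$ so that

$$\zeta\equiv10^{-4}V+C_1h^\gamma$$

is an upper bound, for every $z$, to each of

$$\sup|u_0*K_h-u_0|,\qquad M\sup|\chi_h^2-\chi^2|,\qquad\sup_x q(x)^2|v(x)-v(z)|. \tag{A.5}$$

Put

$$S=u_0*K_h-2\zeta,\qquad b=\chi_h^2\tau-S,\qquad \tilde b=\chi_h^2\tilde\tau-S.$$

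The function $S$ is uniformly bounded and has type $1/h$. Since $\chi^2\tau-u_0=v_-$ and $\chi^2\tilde\tau-u_0=v_+$, the first two bounds in (A.5) give

$$v_-\le b\le v_-+4\zeta,\qquad v_+\le\tilde b\le v_++4\zeta. \tag{A.6}$$

In particular $b$ and $\tilde b$ are nonnegative. With $X\sim\mu$ and $\tilde X\sim\tilde\mu$, we may therefore define

$$A=q(X)\{r(X)+b(X)^{1/2}Z\},\qquad\tilde A=q(\tilde X)\{\tilde r(\tilde X)+\tilde b(\tilde X)^{1/2}Z\}.$$

*Step 2: Comparing the moments of $A$ and $\tilde A$.*

For real $\sigma$, let

$$H_l(y;\sigma)=\sum_{0\le j\le l/2}\frac{l!\,(-\sigma/2)^j}{j!\,(l-2j)!}\,y^{l-2j},$$

so that $\sum_l\lambda^lH_l(y;\sigma)/l!=\exp(\lambda y-\lambda^2\sigma/2)$. For $1\le l\le p$ put

$$F_l(x,y)=q(x)^l\,H_l\{\chi_h(x)y-P(x);\,S(x)\}.$$

Under $m$, and given $X$, the variable $\chi_h(X)Y-P(X)$ is normal with mean $r(X)$ and variance $S(X)+b(X)$. The generating function shows that $E_mF_l=E(A^l)$. In the same way, $E_{\tilde m}F_l=E(\tilde A^l)$.

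The coefficients of $F_l$, as a polynomial in $y$, have type $2l/h\le k$ and $L_1$ norm at most $(Cp)^p$. Moreover, $p\log(Cp/h^s)=O\{(\log k)^2\}=o(\log n)$. Hence, by (A.2),

$$|E(A^l)-E(\tilde A^l)|\le(Cp)^pn^{-1/3}\le h^{sl}$$

for large $n$. Consequently

$$\big|\,\|A\|_l-\|\tilde A\|_l\big|\le h^s\quad\text{for }l=p_0\text{ and }l=p. \tag{A.7}$$

*Step 3: From a moment to a supremum.*

Let $x\in J$, and consider the points $x_1$ for which $|x_1-x|\le\rho$ and $|\tilde g(x_1)-\tilde g(x)|\le\rho$. They form a set of $\tilde\mu$-measure at least $2^{-p_0}$. On this set the function $q\tilde r=q\chi_h\tilde g-qP$ differs from its value at $x$ by at most $C\rho/h=Ch^s$. Hence

$$|(q\tilde r)(x)|\le2\|(q\tilde r)(\tilde X)\|_{p_0}+Ch^s\le2\|\tilde A\|_{p_0}+Ch^s,$$

where the second inequality is Jensen's. For $x\notin J$ we have $|\tilde r(x)|\le Ch^s$, by (A.3).

Results (A.3) and (A.6) also give $\|A\|_{p_0}\le Ch^s+\{(V+4\zeta)p_0\}^{1/2}$. Combining these bounds with (A.7), we find that for every $z\in J$,

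$$\sup|q\tilde r|\le Ch^s+2\{(V+4\zeta)p_0\}^{1/2}. \tag{A.8}$$

By (A.3), the same bound holds for $\sup|qr|$.

*Step 4: Bound for $V$.*

Assume that $V>0$, and choose $z\in J$ with $|v(z)|=V$. If $v(z)>0$, put $(A_1,b_1)=(\tilde A,\tilde b)$ and $(A_2,b_2)=(A,b)$. Otherwise interchange the two pairs. By (A.6) and the third bound in (A.5),

$$q^2b_1\ge q^2V-\zeta,\qquad q^2b_2\le5\zeta.$$

For large $n$ we have $q^2\ge\frac12$ on $[z-\rho,z+\rho]$, and this interval has probability at least $2^{-p}$ under each design. Since $p$ is even, $E(y+\sigma Z)^p\ge\sigma^pE(Z^p)$ for all real $y$ and $\sigma$. Therefore

$$\|A_1\|_p\ge\tfrac14\{p\,(\tfrac12V-\zeta)_+\}^{1/2}.$$

We bound $\|A_2\|_p$ from above by Minkowski's inequality and (A.8), and then apply (A.7). This gives

$$\tfrac14\{p\,(\tfrac12V-\zeta)_+\}^{1/2}\le Ch^s+2\{(V+4\zeta)p_0\}^{1/2}+(5\zeta p)^{1/2}. \tag{A.9}$$

Either $V\le10^4C_1h^\gamma$, or $\zeta\le2\times10^{-4}V$. In the second case the left-hand side of (A.9) exceeds $0.17(pV)^{1/2}$, while the last two terms on the right sum to less than $0.09(pV)^{1/2}$. Then $pV\le Ch^{2s}$. Thus, in both cases,

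$$V+\zeta\le C(h^{2s}/p+h^\gamma). \tag{A.10}$$

*Step 5: Conclusion.*

On $I$ we have $v=\tilde\tau-\tau$, and so (A.10) is the second part of (3.2). Now take any $z\in I$ in (A.8). Since $q(z)=1$, it follows from (A.3) and (A.10) that

$$|\tilde g(z)-g(z)|\le C(h^s+p^{1/2}h^{\gamma/2})\le Cw_n.$$

This is the first part. ∎

### A.4 Proofs of Theorems 3.1(ii) and 3.3

*Step 1: Models that cannot be distinguished.*

Let $f_0$ be the probability density proportional to

$$x^{-2}\sin^2(x/2)+(x-\pi)^{-2}\cos^2(x/2).$$

It is smooth and strictly positive, and its characteristic function $\phi_0$ vanishes outside $(-1,1)$. Let $N>1$, and let $u$ be $2\pi$-periodic and locally integrable, with Fourier coefficients $u_l$. Then

$$\int e^{itx}f_0(x)\,u(Nx)\,dx=\sum_lu_l\,\phi_0(t+lN). \tag{A.11}$$

This is immediate for trigonometric polynomials. The case $t=0$ then shows that $NX$ is uniform modulo $2\pi$ when $X$ has density $f_0$. The general case follows by approximation in $L_1$.

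Consider a model with design density $f_0(x)\omega(Nx)$, in which $Y$ given $X=x$ has distribution $Q_{Nx}$. Here $\omega(\theta)$ and $Q_\theta$ have period $2\pi$, and $\omega$ is nonnegative with average 1. Suppose that two such models satisfy, for an integer $L\ge0$,

$$\int_0^{2\pi}e^{il\theta}\{\omega(\theta)Q_\theta-\tilde\omega(\theta)\tilde Q_\theta\}\,d\theta=0\quad\text{for }|l|\le L. \tag{A.12}$$

Take $T=C_2k$ and $N=(T+1)/(L+1)$, and let $\Sigma$ be the difference between the two distributions of $(X,Y)$. By (A.11) and (A.12), for each Borel set $B$ the Fourier transform of $\Sigma(\cdot\times B)$ vanishes on $[-T,T]$. Convolution with $K_{1/T}$ in the first coordinate therefore annihilates $\Sigma$.

Let $f_U$ be the density of $U$, which exists by (3.1). It follows that the difference between the two distributions of $(W,Y)$ is the convolution of $\Sigma$ with $f_1=f_U-f_U*K_{1/T}$. The Fourier transform of $f_1$ is $\phi_1(t)=\phi_U(t)\{1-\phi_K(t/T)\}$, which vanishes for $|t|\le T/2$. By the Cauchy–Schwarz inequality, Plancherel's identity and (3.1),

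$$\int|f_1|\le C\Big\{\int(|\phi_1|^2+|\phi_1'|^2)\Big\}^{1/2}\le C\exp(-cT^\beta)\le n^{-2},$$

provided that $C_2$ is large enough. The distributions of the two samples are then within $1/n$ of each other in total variation. Hence:

> If two members of $\mathcal M$ of this form satisfy (A.12), then under either of them an honest region contains both means with probability at least $1-2\xi-n^{-1}$. (A.13)

In the remaining steps $\omega\equiv1$, and $\mathcal N$ denotes a normal distribution.

*Step 2: Proof of Theorem 3.1(ii).*

Take $L=0$ and $\tilde\omega\equiv1$, so that $N\asymp k$. Each of the following two pairs satisfies Condition A and (A.12).

In the first pair the means are $\pm d\cos(Nx)$, where $d=cN^{-s}$, and the observation errors are standard normal.

In the second pair, one model has $g\equiv0$, $\tau=1+d^2/2$ and $\varepsilon=\tau^{-1/2}(Z+d\cos\Theta)$, where $\Theta$ is uniform on $[0,2\pi]$ and $d=\Delta^{1/2}$. The other has $\tilde g(x)=d\cos(Nx)$, $\tilde\tau=1$ and normal errors.

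In each pair the means are at least $d/2$ apart in $L_2(I)$. Apply (A.13) to the pair with the larger $d$. Remark 1 follows from the second pair with $d=cN^{-s_0}$. ∎

*Step 3: Moving mass without changing low frequencies.*

Let $\theta_1,\dots,\theta_{n_0}$ be distinct points in an interval of unit length, where $n_0\ge2L+1$. For each $\theta$ there are real numbers $\lambda_j(\theta)$ such that

$$e^{il\theta}=\sum_j\lambda_j(\theta)\,e^{il\theta_j}\quad(|l|\le L),\qquad|\lambda_j(\theta)|\le\prod_{j_1\ne j}\frac4{|\theta_j-\theta_{j_1}|}. \tag{A.14}$$

To obtain them, apply Lagrange's interpolation formula to $z^{l+L}$ with nodes $e^{i\theta_j}$, and evaluate it at $z=e^{i\theta}$. The resulting weights can be replaced by their real parts, because the range of $l$ is symmetric.

Now take $n_0=2L+1$ and $\theta_j=\theta_0+(j-u)/n_0$, where $0<u<1$. The product in (A.14) equals $(4n_0)^{n_0-1}/\{(j-1)!\,(n_0-j)!\}$, which is at most $C^{L+1}$. Integrating (A.14) over $u$, and over $\theta$ in an interval $E$ of length $\alpha$, gives the following.

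> Each unit interval supports a real function, bounded by $\alpha C^{L+1}$, whose Fourier coefficients of orders $|l|\le L$ equal those of $1_E$. (A.15)

*Step 4: Proof of Theorem 3.3(i).*

Put $L=\lfloor c_1\log k\rfloor$, where $c_1>0$ is small, so that $N\asymp k/\log k$. Let

$$d=cN^{-s},\qquad\alpha=N^{1-as},\qquad E=[4,4+\alpha].$$

Both models have standard normal observation errors, and their means are $g(x)=d\psi(Nx)$ and $\tilde g(x)=d\tilde\psi(Nx)$. The periodic functions $\psi$ and $\tilde\psi$, constructed below, take values in $[0,1]$ and have these properties on $[0,2\pi]$:

- $\psi$ vanishes on $[2,5]$, and its Hölder norm of order $s$ is bounded uniformly in $n$;
- $\tilde\psi=\psi$ outside $E$, and $\sup_E\tilde\psi=1$;
- there is a real function $e_1$ supported on $[0,1]$, with $|e_1|\le\alpha C^{L+1}$, such that for $|l|\le L$,

$$\int_0^1e^{il\theta}e_1(\theta)\,\mathcal N\{d\psi(\theta),1\}\,d\theta=\int_Ee^{il\theta}\,\mathcal N\{d\tilde\psi(\theta),1\}\,d\theta. \tag{A.16}$$

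Let $e_0$ be the function that (A.15) provides on $[2,3]$, and put $\tilde\omega=1+e_0-e_1$. Since $as>1$, we can choose $c_1$ so that $\alpha C^{L+1}\to0$, and then $\frac12\le\tilde\omega\le\frac32$ for large $n$. Taking $l=0$ in (A.15) and (A.16) shows that $\tilde\omega$ has average 1. Furthermore,

$$Q_\theta-\tilde\omega\,\tilde Q_\theta=(1_E-e_0)\,\mathcal N(0,1)+e_1\,\mathcal N(d\psi,1)-1_E\,\mathcal N(d\tilde\psi,1),$$

and so (A.12) holds. For small $c$ we have $g\in C^s(R)$, while

$$\sup_I|\tilde g-g|=d\asymp(\log k/k)^s.$$

By (A.13), it remains only to construct $\psi$, $\tilde\psi$ and $e_1$, and to check (B3).

**The case $s\ge1$.** Take $\psi$ infinitely differentiable and equal to 1 on $[0,1]$, and put $\tilde\psi=\psi+1_E$. Then (A.15) supplies $e_1$.

For small $c$ the mean $g$ has Lipschitz constant at most 1, and so the first model satisfies (B3). Now consider the second model. If $\rho\ge N^{-s}$, the restriction on $\tilde g$ in (B3) is void. If $\rho<N^{-s}$, each $x$ lies in an interval of length at least $\alpha/N=N^{-as}\ge\rho^a$ on which $\tilde g$ has Lipschitz constant at most 1. In both cases the set in (B3) contains an interval of length $\rho^a$. The design density is at least $f_0/2$, and so (B3) holds.

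**The case $s<1$.** Choose an integer $H\ge2$ with $(3H)^s\le H$. Define functions on $[0,1]$ recursively, starting from $\psi_0(\theta)=\theta$. To obtain $\psi_{j+1}$, replace the linear piece of $\psi_j$ on each grid interval of length $(3H)^{-j}$ by a zigzag with the same endpoints. The zigzag has three legs of equal length, each of which traverses the whole range of that piece.

Then $\psi_j$ has slope $\pm3^j$ on each grid interval of length $(3H)^{-j}$. Its range on that interval has length $H^{-j}$, and is unchanged at later stages. If $(3H)^{-j-1}<|\theta-\theta_1|\le(3H)^{-j}$ and $j<\ell$, it follows that

$$|\psi_\ell(\theta)-\psi_\ell(\theta_1)|\le2H^{-j}\le2H|\theta-\theta_1|^s.$$

At distances up to $(3H)^{-\ell}$ the bound on the slope gives the same conclusion. Choose $\ell$ with $2L+1\le2^\ell\le4L+2$. Let $\psi$ equal $\psi_\ell$ on $[0,1]$, $2-\theta$ on $[1,2]$, and zero on $[2,2\pi]$. On $E$, let $\tilde\psi$ be the symmetric tent of height 1.

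Fix $y\in(0,1)$ that is not a multiple of $H^{-\ell}$. Choosing the first or the third leg at each of the $\ell$ stages produces $2^\ell$ solutions $\theta_j(y)$ of $\psi_\ell(\theta)=y$. For a given solution, and $0\le j_0<\ell$, exactly $2^{\ell-j_0-1}$ others first differ from it at stage $j_0+1$. They lie at distance at least $\frac13(3H)^{-j_0}$ from it. With these nodes, the product in (A.14) is therefore at most

$$\prod_{j_0=0}^{\ell-1}\{12(3H)^{j_0}\}^{2^{\ell-j_0-1}}\le(36H)^{2^\ell}\le C^{L+1}.$$

Let $\theta^\pm(y)$ be the two points of $E$ at which $\tilde\psi=y$. The map $(j,y)\mapsto\theta_j(y)$ is one-to-one, and so we can define

$$e_1\{\theta_j(y)\}=\tfrac12\,3^\ell\alpha\,\big[\lambda_j\{\theta^+(y)\}+\lambda_j\{\theta^-(y)\}\big],$$

with $e_1=0$ elsewhere. Then $|e_1|\le\alpha C^{L+1}$, after enlarging $C$. Changing variable to $y$ on both sides of (A.16), and using (A.14), verifies that identity.

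Finally, the tents in $\tilde g$ have height $cN^{-s}$ and base $N^{-as}$. Hence, for small $c$, both $g$ and $\tilde g$ belong to $C^{1/a}(R)$ and have Hölder constant at most 1 for the exponent $1/a$. This gives (B3), and also the stronger assertion for $s<1$. ∎

*Step 5: Proof of Theorem 3.3(ii).*

We write a normal distribution as a mixture of normal distributions with bounded means and smaller variances. The identity is the mean value formula for the heat equation (Fulks, 1966), and we verify it directly.

Take $L=0$ and $d=cN^{-\gamma/2}$. Put

$$t(\theta)=\sin^2\theta,\qquad y(\theta)=\sin\theta\,\{-\log t(\theta)\}^{1/2},\qquad\tilde\omega(\theta)\propto|\cos\theta|\,\{-\log t(\theta)\}^{1/2},$$

where $y$ is extended by continuity and $\tilde\omega$ has average 1. The first model has $g\equiv0$ and $\tau\equiv1$. The second has $\tilde g(x)=d\,y(Nx)$ and $\tilde\tau(x)=1-d^2t(Nx)$. For small $c$ we have $\tilde\tau\in\mathcal T$.

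Let $\Theta$ have density $\tilde\omega/(2\pi)$. By moment generating functions, (A.12) is equivalent to

$$E\exp\{\lambda y(\Theta)-\lambda^2t(\Theta)/2\}=1\quad\text{for all }\lambda.$$

Since $y$ and $t$ are bounded, it suffices to show that $EH_l\{y(\Theta);t(\Theta)\}=0$ for $l\ge1$. For odd $l$ this follows by symmetry.

For even $l$, note that the variable $z=y/t^{1/2}$ satisfies $t=e^{-z^2}$ and has density proportional to $z^2e^{-z^2/2}$. Hence, for $l=2j$, the expectation is a multiple of

$$\int z^2H_{2j}(z;1)\,e^{-z^2/(2\sigma^2)}\,dz,\qquad\text{where }\sigma^2=1/(2j+1). \tag{A.17}$$

For every $\sigma>0$, the integral $\int H_{2j}(z;1)e^{-z^2/(2\sigma^2)}dz$ equals a constant multiple of $\sigma(\sigma^2-1)^j$. Differentiating in $\sigma$ shows that (A.17) is a multiple of $(\sigma^2-1)^{j-1}\{(2j+1)\sigma^2-1\}$, which is zero. This proves (A.12).

It remains to check (B3) for the second model. Put $\gamma_0=\min(\gamma,1)$. The function $y$ is bounded and Hölder continuous with exponent $\frac12$. Hence, for small $c$,

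$$|\tilde g(x)-\tilde g(x_1)|\le|x-x_1|^{\gamma_0/2}.$$

The set in (B3) therefore contains an interval of length $\rho^{2/\gamma_0}$. Since $-\log t\ge1-t$, the weight $\tilde\omega(\theta)$ is at least a numerical multiple of $\cos^2\theta$. An interval of length $u\le1$ in $[-2,3]$ consequently has design probability at least $u^3/M_0$. Thus (B3) holds when $a\ge6/\gamma_0$.

Finally, $\sup_I|\tilde g|\asymp k^{-\gamma/2}$, and (A.13) completes the proof. ∎
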